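# The limited value of a shared proposal covariance in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs variable selection and its adaptive version estimate one $p\times p$ covariance matrix and use its principal submatrices as Metropolis proposals in all submodels. We ask how much the off-diagonal entries can help. Assume that the coefficient posteriors are Gaussian, or have Hessians within a constant factor of a common matrix. Draw the model from a mixture of product distributions whose inclusion probabilities are bounded away from one. We prove that if the shared matrix attains a constant acceptance rate and spectral gap $g$ in nearly all models, then a multiple of its diagonal attains a gap of order $g/\log^4p$ in most models, whatever the collinearity. Under a uniform hyperprior on a common inclusion probability the loss is of order $\log p$, and this is optimal. The same optimal order holds for any model posterior whose conditional exclusion probabilities are bounded below, provided that the shared matrix performs well in every model. For the condition number taken over all models, the largest possible advantage over the best diagonal matrix is exactly $\pi^2$. Sharing a precision matrix avoids these limits. The results concern the within-model Metropolis step with fixed parameters.

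*Keywords:* Indicator model selection; Gibbs variable selection; Adaptive Markov chain Monte Carlo; Preconditioning; Spectral gap

## 1. Introduction

A sampler for Bayesian variable selection has to move among $2^p$ models and also among the coefficient values of each model. Indicator model selection (IMS; Kuo & Mallick, 1998; Dellaportas, Forster, & Ntzoufras, 2002) uses Gibbs updates for the first task and, in non-conjugate problems, a random walk Metropolis step for the second. There are too many models to tune this step separately in each, so one matrix $\Sigma$ is shared: in model $\gamma$ the proposal covariance is a fixed multiple of the principal submatrix $\Sigma_\gamma$. Gibbs variable selection takes $\Sigma$ from a pilot run of the full model. The adaptive IMS of Araki, Ikeda, and Akaho (2015) learns each entry from the iterations in which both covariates are included, and tunes the multiple through the acceptance rate.

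The motivation comes from sampling a single distribution. There, matching the proposal to the target covariance (Haario, Saksman, & Tamminen, 2001; Roberts & Rosenthal, 2001; Negrea, 2019) can beat every diagonal proposal by an arbitrarily large factor. Explicit spectral gap bounds are now available (Andrieu, Lee, Power, & Wang, 2024), as are analyses of linear preconditioners (Hird & Livingstone, 2023) and of the cost of learning them (Hird, Maire, & Negrea, 2026). Optimal diagonal scaling has been studied by Jambulapati, Li, Musco, Sidford, and Tian (2020). All these works treat one target or one matrix at a time.

In the IMS, one matrix must serve many targets. If $H$ is the posterior precision of the full model, then model $\gamma$ has covariance $(H_\gamma)^{-1}$, which is not a submatrix of $H^{-1}$. This raises a question that, to our knowledge, has not been studied: *if $\Sigma$ is chosen in the best possible way, how much better is it than a diagonal matrix?*

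We show that the advantage is small when many models must be served. For Gaussian coefficient posteriors and acceptance rates bounded below, the answers are as follows.

| $\Sigma$ performs well in | Diagonal proposal is judged in | Largest advantage |
|---|---|---|
| nearly all models, under a mixture of product laws with inclusion probabilities bounded away from one | most models, same law | gap: between orders $\log p$ and $\log^4p$ |
| nearly all models, under a uniform hyperprior bounded away from one | most models, same law | gap: order $\log p$ |
| every model | most models, under any law with conditional exclusion probabilities bounded below | gap: order $\log p$ |
| every model | every model | condition number: $\pi^2$ |

None of these bounds depends on the conditioning of the design.

The main technical result is an inequality for random principal submatrices of two arbitrary positive definite matrices (Proposition 1). The simpler Lemma 2 is a form of the ridge leverage bound for Nyström approximation (Alaoui & Mahoney, 2015). The upper bound $\pi^2$ is essentially the frame rescaling theorem of Tselishchev (2025), with Gaussian averaging in place of random signs, as he suggests. What we add there is the application and the optimality of the constant.

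Section 2 sets up the Metropolis step. Section 3 gives the matrix inequalities and Section 4 the comparison theorems. Section 5 presents examples and an alternative to covariance sharing, and Section 6 concludes. Most proofs are in the appendices.

## 2. The Metropolis step of indicator model selection

We identify $\gamma\in\{0,1\}^p$ with the set of included covariates. For a matrix $M$, we write $M_\gamma$ for its principal submatrix and $M_\gamma^{-1}=(M_\gamma)^{-1}$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm (or cardinality) and the operator norm.

Let $f_\gamma\propto e^{-U_\gamma}$ be the posterior density of the coefficients of model $\gamma$. We assume throughout that there are a positive definite matrix $H$ and a number $\omega\ge1$ such that

$$H_\gamma\preceq\nabla^2U_\gamma\preceq\omega H_\gamma\qquad\text{for every }\gamma. \tag{1}$$

For normal linear regression with known noise variance $\sigma^2$ and independent $N(0,\sigma_\beta^2)$ coefficient priors, $\omega=1$ and $H=X^\top X/\sigma^2+I/\sigma_\beta^2$. Logistic regression with normal priors satisfies (1) with an $\omega$ that may be large. Replacing its log-likelihood by one quadratic expansion gives $\omega=1$.

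A *shared covariance* is a positive definite $p\times p$ matrix $\Sigma$, into which we absorb the scale parameter. In model $\gamma$ the Metropolis step proposes an $N(0,\Sigma_\gamma)$ increment. Let $\mathrm{acc}_\gamma(\Sigma)$ be its acceptance rate in equilibrium. Let $\mathrm{gap}_\gamma(\Sigma)$ be its spectral gap, the infimum of the Dirichlet form over functions of unit variance. We call $\Sigma$ **$(\alpha,g)$-efficient in $\gamma$** if

$$\mathrm{acc}_\gamma(\Sigma)\ge\alpha\quad\text{and}\quad\mathrm{gap}_\gamma(\Sigma)\ge g .$$

The empty model counts as efficient, with trace $0$ and smallest eigenvalue $+\infty$.

Efficiency is governed by the trace and the smallest eigenvalue of $\Sigma_\gamma H_\gamma$. We will often use

$$\lambda_{\min}(\Sigma_\gamma H_\gamma)=\min_{y\ne0}\frac{y^\top\Sigma_\gamma y}{y^\top H_\gamma^{-1}y},
\qquad
\lambda_{\min}(\Sigma_\gamma H_\gamma)\ge t\iff H_\gamma\succeq t\,\Sigma_\gamma^{-1}. \tag{2}$$

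The next lemma adapts the bounds of Andrieu et al. (2024) to a general proposal covariance.

**Lemma 1.** *Put $A=\Sigma_\gamma H_\gamma$ and $c_0=2\times10^{-5}$.*

*(a) We have*

$$\mathrm{acc}_\gamma(\Sigma)\le\det(I+A/4)^{-1/2},\qquad \mathrm{gap}_\gamma(\Sigma)\le\frac{\omega}{2}\,\lambda_{\min}(A)\det(I+A/4)^{-1/2}.$$

*In particular, $\mathrm{acc}_\gamma(\Sigma)\ge\alpha$ implies $\operatorname{tr}A\le4/\alpha^2$, and $\mathrm{gap}_\gamma(\Sigma)\ge g$ implies $\lambda_{\min}(A)\ge2g/\omega$.*

*(b) If $\omega\operatorname{tr}A\le1$, then $\Sigma$ is $(0.3,\,c_0\lambda_{\min}(A))$-efficient in $\gamma$.*

The proof is in Appendix A.

## 3. Deleting the off-diagonal entries

From now on $D$ is the diagonal part of $\Sigma$. In a single model, replacing $\Sigma$ by $D$ can increase the trace by an arbitrary factor, and can reduce the smallest eigenvalue by a factor close to $p$. Much less is lost in a random model.

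For $0<\delta\le1/2$, we call a law on models **$\delta$-admissible** if it is a mixture of laws under which the $\gamma_j$ are independent with $P(\gamma_j=1)\le1-\delta$. Examples are the uniform law used as the prior by Araki et al. (2015), sparse Bernoulli priors, and hierarchical priors on $[0,1-\delta]$.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $H$ and $\Sigma$ be positive definite, let $\gamma$ have a $\delta$-admissible law, and let $t>0$ and $0<\epsilon\le1/4$. Put $L=C\delta^{-4}\log^4(2p/\epsilon)$. Then*

*(a)* $\ P\{\operatorname{tr}(D_\gamma H_\gamma)>16t/\delta\}\le\dfrac{11}{\delta}\,P\{\operatorname{tr}(\Sigma_\gamma H_\gamma)>t\}$;

*(b)* $\ P\{\lambda_{\min}(\Sigma_\gamma H_\gamma)\ge t\ \text{ and }\ \lambda_{\min}(D_\gamma H_\gamma)<t/L\}\le\epsilon$.

The proof is in Appendix B. To see the idea of (b), take $D=I$. If $\Sigma$ handles a very wide direction of $f_\gamma$, that direction is the restriction to $\gamma$ of a vector $v$ along which $\Sigma$ is large. Such a $v$ is spread over many coordinates, so the restriction multiplies it by a long random pattern of zeros and ones. A fixed matrix $H$ is unlikely to be small on the result, in the spirit of Odlyzko's (1988) bound for random sign vectors in a subspace. The difficulty is that $v$ depends on $\gamma$ and that $H$ is arbitrary. We overcome it by revealing the indicators in $O(\log p)$ adaptively chosen rounds.

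If $\Sigma$ is known to work in a larger model, a sharper bound holds and the indicators may be dependent.

**Lemma 2.** *Suppose that $\lambda_{\min}(\Sigma H)\ge t$, and that $P(\gamma_j=0\mid\gamma_{-j})\ge\eta>0$ almost surely for all but $s$ indices $j$. Then for $0<\epsilon<1$, with probability at least $1-\epsilon$,*

$$\lambda_{\min}(D_\gamma H_\gamma)\ge\frac{t}{s+8\eta^{-1}\log(p/\epsilon)}.$$

The proof is in Appendix C.

## 4. Comparison theorems

The first theorem judges both proposals under the same law. It holds for every $\Sigma$, and therefore for the outcome of any pilot run or adaptation rule.

**Theorem 1.** *Assume (1), let $0<\epsilon<\delta/13$, and suppose that*

- *(s1) $\gamma$ has a $\delta$-admissible law;*
- *(s2) $\Sigma$ is $(\alpha,g)$-efficient in $\gamma$ with probability at least $1-\epsilon$.*

*Put $c=\alpha^2\delta/(64\omega)$. Then, with probability at least $1-13\epsilon/\delta$, the diagonal matrix $cD$ is*

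$$\Big(0.3,\ \frac{c_0\alpha^2\delta}{32\,\omega^2}\cdot\frac gL\Big)\text{-efficient in }\gamma,\qquad L=C\delta^{-4}\log^4(2p/\epsilon).$$

*If the indicators are independent Bernoulli$(\tau)$ given $\tau$, with $\tau$ uniform on $(0,1-\delta)$, then the same holds with $L=8\epsilon^{-1}\log(p/\epsilon)$.*

A model posterior need not be admissible. The second theorem allows general dependence, and also $s$ covariates whose inclusion is nearly certain. In return it asks more of $\Sigma$.

**Theorem 2.** *Assume (1), let $0<\epsilon<1$, and suppose that*

- *(s3) $P(\gamma_j=0\mid\gamma_{-j})\ge\eta>0$ almost surely for all but $s$ indices $j$;*
- *(s4) $\Sigma$ has acceptance rate at least $\alpha$ in every model, and gap at least $g$ in the full model.*

*Put $c=\alpha^2/(16\omega)$. Then $cD$ has acceptance rate at least $0.3$ in every model, and with probability at least $1-\epsilon$,*

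$$\mathrm{gap}_\gamma(cD)\ge\frac{c_0\alpha^2}{8\omega^2}\cdot\frac{g}{s+8\eta^{-1}\log(p/\epsilon)}.$$

Both theorems are proved in Appendix C. A logarithmic loss cannot be avoided, even if the diagonal matrix is chosen freely and its acceptance rate is unrestricted.

**Theorem 3.** *Fix $0<\tau_0\le1/2$. For arbitrarily large $p$ there are Gaussian coefficient posteriors satisfying (1) with $\omega=1$, and a shared covariance $\Sigma$, such that:*

- *$\Sigma$ is $(0.3,\,c_0/(2p))$-efficient in every model;*
- *for every positive diagonal matrix $\Delta$ and every law with $P(\gamma_j=1\mid\gamma_{-j})\ge\tau_0$ for all $j$,*

$$P\Big\{\mathrm{gap}_\gamma(\Delta)\le\frac{C(\tau_0)}{p\log p}\Big\}\ge1-o(1).$$

*The term $o(1)$ is uniform in $\Delta$ and in the law.*

The proof is in Appendix D. Theorem 3 applies to the uniform law, and to the hyperprior of Theorem 1 after conditioning on $\tau\ge\tau_0$. Hence, with the other parameters fixed, the order $\log p$ is optimal in Theorem 2 and in the last assertion of Theorem 1.

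Finally we consider the usual measure of a preconditioner, its condition number. Since one scale is used in all models, the relevant quantity is

$$\kappa(\Sigma)=\frac{\max_{\gamma\neq\emptyset}\lambda_{\max}(\Sigma_\gamma H_\gamma)}{\min_{\gamma\neq\emptyset}\lambda_{\min}(\Sigma_\gamma H_\gamma)} .$$

For a diagonal matrix $\Delta$, eigenvalue interlacing shows that $\kappa(\Delta)$ is the ordinary condition number of $\Delta^{1/2}H\Delta^{1/2}$.

**Theorem 4.** *For all positive definite $H$ and $\Sigma$, there is a positive diagonal $\Delta$ with $\kappa(\Delta)\le\pi^2\kappa(\Sigma)$. No smaller constant is valid in all dimensions, even for $\Sigma=H^{-1}$.*

The proof is in Appendix E.

## 5. Examples and an alternative

### 5.1. Sharing the precision matrix

The obstruction comes from taking submatrices of a covariance. Suppose instead that model $\gamma$ uses the proposal covariance $(\omega|\gamma|H_\gamma)^{-1}$. By Lemma 1(b), this is $(0.3,\,c_0/(\omega|\gamma|))$-efficient in every model, for every design. Only one matrix is stored, although a factorization must be updated when $\gamma$ changes. Curvature-based proposals of this kind are classical (Gamerman, 1997).

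In the normal linear model, $H$ is also determined by moments of the kind that the adaptive IMS collects. Write $U_\gamma(\theta)=\frac12\theta^\top H\theta-h^\top\theta$, where $\theta\in\mathbb R^p$ vanishes outside $\gamma$. If the full model has positive probability, then

$$He_j=\operatorname{Cov}(\theta\mid\gamma_j=1)^{-1}e_j .$$

Indeed, in every model containing $j$, the variable $(H\theta)_j$ has mean $h_j$, and its covariance with $\theta$ is $e_j$. The identity follows from the law of total covariance. It is the usual nodewise regression formula, which here survives mixing over models.

### 5.2. Collinear pairs

Let $H$ consist of $p/2$ diagonal blocks $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$ with $0<\rho<1$, and let every $h_j$ equal $z$, where

$$z^2=\frac{1+\rho}{2\rho}\log\frac1{1-\rho^2}.$$

These values arise from a linear model with $\sigma_\beta^2>1/(1-\rho)$. Take prior inclusion odds $\sigma_\beta e^{-z^2/2}$. A pair with zero, one or two included covariates then has posterior weight $1$, $1$ or $(1-\rho^2)^{-1/2}e^{-z^2\rho/(1+\rho)}=1$. So the model posterior is exactly uniform, and Theorem 1 applies to it however strong the collinearity.

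Suppose that $\Sigma$ is $(\alpha,g)$-efficient with posterior probability at least $0.99$. By Lemma 1(a) and Proposition 1(a), $\operatorname{tr}D_\gamma\le128/\alpha^2$ with probability at least $0.78$. For large $p$, some efficient model satisfies this bound and contains at least $p/16$ complete pairs. One of these pairs has $\Sigma_{ii}+\Sigma_{jj}\le2048/(\alpha^2p)$. Taking $y=e_i-e_j$ in (2) and using Lemma 1(a), we get

$$g\le\frac{1024\,(1-\rho)}{\alpha^2p}.$$

Precision sharing attains $c_0/p$. It therefore beats every shared covariance by a factor that is unbounded as $\rho\to1$.

In the full model alone, $H^{-1}/p$ attains $c_0/p$, while a diagonal proposal with acceptance rate $0.3$ has gap $O((1-\rho)/p)$ by the same argument. Thus some condition such as (s1) is necessary in Theorem 1.

## 6. Conclusions

Under (1) with bounded $\omega$, a covariance matrix that works in nearly all models of an admissible law is within a polylogarithmic factor of its own diagonal in most of them. In terms of the condition number over all models, it is within $\pi^2$ of the best diagonal matrix. When inclusion is uncertain and the covariates are strongly collinear, the precision matrix is the better object to share.

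The results have three limitations. They compare within-model Metropolis steps, and do not bound the mixing time of the whole IMS. The constants in Theorems 1–3 are not optimized, so these theorems describe orders of growth. For a fixed inclusion probability, we have not determined where the optimal loss in Theorem 1 lies between $\log p$ and $\log^4p$.

## Appendix A. Proof of Lemma 1

We drop the subscript $\gamma$ and let $Z\sim N(0,\Sigma)$.

(a) By (1), $\frac12\{U(x)+U(x+z)\}\ge U(x+z/2)+z^\top Hz/8$. Hence

$$\int\min\{f(x),f(x+z)\}\,dx\le\int\sqrt{f(x)f(x+z)}\,dx\le e^{-z^\top Hz/8}.$$

Averaging over $z=Z$ gives the bound on the acceptance rate. The Dirichlet form of $x\mapsto y^\top x$ is at most

$$\tfrac12E\big[(y^\top Z)^2e^{-Z^\top HZ/8}\big]=\tfrac12\det(I+A/4)^{-1/2}\,y^\top(\Sigma^{-1}+H/4)^{-1}y\le\tfrac12\det(I+A/4)^{-1/2}\,y^\top\Sigma y .$$

By the Cramér–Rao inequality, the variance of this function is at least $y^\top H^{-1}y/\omega$. Now use (2). The last assertions follow from $\det(I+A/4)\ge1+\operatorname{tr}A/4$.

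(b) For all $x$ and $z$, one of the two increments $U(x\pm z)-U(x)$ is at most $\omega z^\top Hz/2$. By symmetry and Jensen's inequality, the acceptance probability at every point is at least

$$\tfrac12Ee^{-\omega Z^\top HZ/2}\ge\tfrac12e^{-1/2}>0.3 .$$

Change coordinates so that the increments are standard normal. The target is then $m$-strongly log-concave with $m=\lambda_{\min}(A)\le1$. We use two facts from Andrieu et al. (2024, Sections 2–3, in particular Lemma 5 and Corollary 16 with the Gaussian isoperimetric profile).

- A Metropolis kernel $P$ with symmetric proposal $Q$ and acceptance probability everywhere at least $\alpha_0$ satisfies $\|P_x-P_{x'}\|_{TV}\le\|Q_x-Q_{x'}\|_{TV}+1-\alpha_0$.
- If a reversible kernel for an $m$-strongly log-concave target has $\|P_x-P_{x'}\|_{TV}\le1-\nu$ whenever $|x-x'|\le r$, then its gap is at least $\frac12\big(\frac\nu4\min\{1,0.6\,r\sqrt m\}\big)^2$.

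For $r=1/4$ we have $\|Q_x-Q_{x'}\|_{TV}\le r/\sqrt{2\pi}<0.1$. We may therefore take $\nu=0.2$, and the gap is at least $c_0m$. □

## Appendix B. Proof of Proposition 1

Both inequalities are preserved under mixtures, so we may assume that the indicators are independent. Put $\tau=1-\delta$. Each $\gamma_j$ is the product of a Bernoulli$(\tau)$ variable and another independent Bernoulli variable. Condition on the latter variables and discard the indices where they vanish. This only decreases $p$, so we may assume that the $\gamma_j$ are independent Bernoulli$(\tau)$.

Let $a_j=H^{1/2}e_j$ and $b_j=\Sigma^{1/2}e_j$.

### B.1. The trace

Put $M_j=a_jb_j^\top$. In the Frobenius norm,

$$\operatorname{tr}(\Sigma_\gamma H_\gamma)=\Big\|\sum_j\gamma_jM_j\Big\|_F^2,\qquad \operatorname{tr}(D_\gamma H_\gamma)\le T:=\sum_j\|M_j\|_F^2 .$$

If $T\le16t/\delta$, the left side of (a) is zero. Assume therefore that $T>16t/\delta$.

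Generate $\gamma$ as follows. Put each index in a set $J$ independently with probability $2\delta$, toss fair coins on $J$, and set $\gamma_j=1$ elsewhere. Let $T_J=\sum_{j\in J}\|M_j\|_F^2$. The ratio $T_J/T$ lies in $[0,1]$ and has mean $2\delta$, so $P(T_J\ge\delta T)\ge\delta$.

Given $J$, we have $\sum_j\gamma_jM_j=M+S/2$, where $M$ is fixed and $S=\sum_{j\in J}\pm M_j$ has independent random signs. Here $E\|S\|_F^2=T_J$ and $E\|S\|_F^4\le3T_J^2$. The Paley–Zygmund inequality gives $\|S\|_F^2\ge T_J/4$ with probability at least $3/16$. By symmetry, this holds together with $\langle M,S\rangle\ge0$ with probability at least $3/32$, and then $\|M+S/2\|_F^2\ge T_J/16$.

Thus $P\{\operatorname{tr}(\Sigma_\gamma H_\gamma)>t\}\ge3\delta/32\ge\delta/11$, which proves (a).

### B.2. The smallest eigenvalue

Replace $\Sigma$ by $D^{-1/2}\Sigma D^{-1/2}$ and $H$ by $t^{-1}D^{1/2}HD^{1/2}$, so that $D=I$ and $t=1$. Let $\ell=\log(2p/\epsilon)$, and put $\zeta_j=\gamma_j-\tau$. Then $\delta\le|\zeta_j|\le1$.

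Define $W=(I+L\Sigma^{-1})^{-1/2}$, with rows $w_j^\top$. Since $W^2\preceq I$ and $W^2\preceq\Sigma/L$,

$$\|W\|\le1,\qquad|w_j|^2\le1/L .$$

**Step 1: revealing the indicators.** Let $J$ be the set of indices not yet revealed, initially $\{1,\dots,p\}$. If $|J|\le8\ell$, the procedure *ends*. Otherwise it starts a round. Let $S=\gamma\setminus J$, which is already known, and define the $J\times J$ matrices

$$Q=H_J-H_{JS}H_S^{-1}H_{SJ},\qquad B=Q(I+Q)^{-1}.$$

Note that $0\preceq B\preceq I$ and $B\preceq Q$. If $\operatorname{tr}B<|J|/8$, the procedure *aborts*. Otherwise put

$$m_j=\sum_{i\in J}B_{ji}w_i,\qquad R=\{j\in J:\ B_{jj}\ge1/16,\ |m_j|^2\le32/L\}.$$

Reveal the indicators in $R$ and replace $J$ by $J\setminus R$.

In a round that does not abort, at least $|J|/16$ indices have $B_{jj}\ge1/16$. Moreover $\sum_{j\in J}|m_j|^2\le\sum_{j\in J}|w_j|^2\le|J|/L$, so at most $|J|/32$ indices have $|m_j|^2>32/L$. Hence $|R|\ge|J|/32$, and there are at most $\min(p,32\ell)$ rounds.

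At the start of a round, $J$, $B$ and $R$ are determined by the revealed indicators. Conditionally on these, the indicators in $J$ are still independent Bernoulli$(\tau)$. All probabilities in Step 2 are conditional in this sense.

**Step 2: two likely events in each round.** Since $\tau\ge1/2$ and $|J|>8\ell$, Hoeffding's inequality shows that

$$|\gamma\cap J|\ge|J|/4 \tag{3}$$

fails with probability at most $e^{-|J|/8}\le e^{-\ell}$.

In a round that does not abort, define

$$Z=\tau\sum_{j\in R}\zeta_jw_jm_j^\top+\sum_{j\in R}\ \sum_{i\in J\setminus\{j\}}\zeta_j\zeta_iB_{ji}\,w_jw_i^\top .$$

We claim that, for an absolute constant $C_1$,

$$\|Z\|\le C_1\ell/\sqrt L \tag{4}$$

fails with probability at most $e^{-\ell}$. Write $\|Y\|_\ell=(E\|Y\|^\ell)^{1/\ell}$, and let $\lesssim$ hide absolute constants. By Markov's inequality, it is enough to prove $\|Z\|_\ell\lesssim\ell/\sqrt L$.

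The function $\|Z\|^\ell$ is convex in each $\zeta_j$ separately. A centred variable in $[-1,1]$ is dominated in the convex order by a random sign. For this estimate we may therefore take the $\zeta_j$ to be independent random signs.

For fixed matrices $N_j$ with at most $p$ rows and columns, Tropp (2012, Theorem 1.5) gives

$$P\Big\{\Big\|\sum_j\zeta_jN_j\Big\|\ge r\Big\}\le2p\,e^{-r^2/(2\varsigma^2)},\qquad\varsigma^2=\max\Big\{\Big\|\sum_jN_jN_j^\top\Big\|,\Big\|\sum_jN_j^\top N_j\Big\|\Big\}.$$

Since $\ell\ge\log(2p)$, integration yields $\|\sum_j\zeta_jN_j\|_\ell\lesssim\sqrt\ell\,\varsigma$. In particular, if the vectors $n_j^\top$ are rows of a matrix of norm at most one, then

$$\Big\|\sum_{j\in R}\zeta_jw_jn_j^\top\Big\|_\ell\lesssim\sqrt\ell\,\max\Big\{L^{-1/2},\ \max_{j\in R}|n_j|\Big\}. \tag{5}$$

Let $W_{J\cdot}$ consist of the rows of $W$ in $J$. The $m_j^\top$ are rows of $BW_{J\cdot}$, so (5) bounds the first sum in $Z$ by a constant times $\sqrt{\ell/L}$.

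For the second sum we use decoupling (Foucart & Rauhut, 2013, Theorem 8.11). For a convex function $\Psi$, fixed matrices $N_{ji}$ and an independent copy $\zeta'$ of $\zeta$,

$$E\,\Psi\Big(\sum_{i\ne j}\zeta_j\zeta_iN_{ji}\Big)\le E\,\Psi\Big(4\sum_{i,j}\zeta_j\zeta_i'N_{ji}\Big).$$

So it suffices to bound $\sum_{j\in R}\zeta_jw_jn_j^\top$ with $n_j=\sum_{i\in J}\zeta_i'B_{ji}w_i$. These $n_j^\top$ are rows of $B\operatorname{diag}(\zeta')W_{J\cdot}$, which has norm at most one.

We have $\sum_iB_{ji}^2|w_i|^2\le1/L$, so Tropp's bound for single columns gives $\|n_j\|_\ell\lesssim\sqrt{\ell/L}$. Taking the maximum over $j$ costs a factor $p^{1/\ell}\le e$. Applying (5) conditionally on $\zeta'$ now bounds the second sum by a constant times $\ell/\sqrt L$. This proves the claim.

By a union bound, outside an event of probability at most $2pe^{-\ell}=\epsilon$, inequality (3) holds in every round and (4) holds in every round that does not abort. Fix such a $\gamma$, and suppose that $H_\gamma\succeq\Sigma_\gamma^{-1}$. By (2), it remains to show that $H_\gamma\succeq I/L$.

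**Step 3: the procedure does not abort.** In any round, put $T=\gamma\cap J$. The Schur complement formula gives $Q_T^{-1}=(H_\gamma^{-1})_T\preceq\Sigma_T$, so $\operatorname{tr}Q_T^{-1}\le|T|$. By eigenvalue interlacing, the arithmetic–harmonic mean inequality and (3),

$$\operatorname{tr}B\ge\operatorname{tr}\,(I+Q_T^{-1})^{-1}\ge\frac{|T|^2}{|T|+\operatorname{tr}Q_T^{-1}}\ge\frac{|T|}2\ge\frac{|J|}8 .$$

**Step 4: there is no wide direction.** Suppose that $x\in\mathbb R^p$ is a unit vector supported on $\gamma$ with $x^\top Hx<1/L$. Let $v=\Sigma_{\cdot\gamma}\Sigma_\gamma^{-1}x_\gamma$, where $\Sigma_{\cdot\gamma}$ consists of the columns of $\Sigma$ in $\gamma$. Then

$$x_j=\gamma_jv_j\ \text{ for all }j,\qquad|v|\ge1,\qquad v^\top\Sigma^{-1}v=x_\gamma^\top\Sigma_\gamma^{-1}x_\gamma<1/L .$$

Put $u=W^{-1}v$. Then $v_j=w_j^\top u$, and $|u|^2=|v|^2+L\,v^\top\Sigma^{-1}v\le2|v|^2$.

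Consider any round. Since $x$ is supported on $S\cup J$, the variational property of the Schur complement gives

$$x_J^\top Bx_J\le x_J^\top Qx_J\le x^\top Hx<1/L .$$

Define $z\in\mathbb R^J$ by $z_j=\zeta_jv_j$ for $j\in R$, and $z_j=0$ otherwise. Substituting $x_i=(\tau+\zeta_i)v_i$, we obtain

$$z^\top Bx_J=\sum_{j\in R}\zeta_j^2B_{jj}v_j^2+u^\top Zu .$$

By the Cauchy–Schwarz inequality, the left side is at most $|v|/\sqrt L\le|v|^2/\sqrt L$. Together with (4) and the definition of $R$, this gives

$$\frac{\delta^2}{16}\,|v_R|^2\le\frac{1+2C_1\ell}{\sqrt L}\,|v|^2 .$$

The final set $J$ has at most $8\ell$ elements, so it satisfies $|v_J|^2\le8\ell|u|^2/L\le16\ell|v|^2/L$. This set and the sets $R$ from all rounds partition $\{1,\dots,p\}$. Summing and dividing by $|v|^2$,

$$1\le\frac{512\,\ell\,(1+2C_1\ell)}{\delta^2\sqrt L}+\frac{16\ell}L .$$

This is false when $L=C\delta^{-4}\ell^4$ with a large enough absolute constant $C$. Hence no such $x$ exists, and (b) follows. □

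## Appendix C. Proofs of Lemma 2 and Theorems 1 and 2

**Proof of Lemma 2.** Normalize as in Appendix B.2. Then $H\succeq\Sigma^{-1}$ and the $b_j=\Sigma^{1/2}e_j$ are unit vectors. Let $F$ be the set of indices that satisfy the hypothesis on $\gamma_j$, and put $\Lambda=8\eta^{-1}\log(p/\epsilon)$.

By generating the indicators one at a time, we can couple $\gamma$ with a set $S\subseteq F\setminus\gamma$ that contains each $j\in F$ independently with probability $\eta$. Define

$$V=\Lambda I+\sum_{j\in F}b_jb_j^\top,\qquad Y=\eta\Lambda I+\sum_{j\in S}b_jb_j^\top .$$

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. A sum of independent positive semidefinite $p\times p$ matrices of norm at most $1/\Lambda$, with mean $\eta I$, has an eigenvalue below $\eta/2$ with probability at most $pe^{-\eta\Lambda/8}=\epsilon$. After its constant term is split into small equal parts, $V^{-1/2}YV^{-1/2}$ is such a sum. So $V\preceq2Y/\eta$ with probability at least $1-\epsilon$.

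On this event, let $x$ be supported on $\gamma$ and put $y=\Sigma^{-1/2}x$. Then $x_j=b_j^\top y$, and this vanishes for $j\in S$. Consequently

$$\Lambda|y|^2+|x_F|^2=y^\top Vy\le2\Lambda|y|^2 .$$

Each of the other $s$ coordinates has $x_j^2\le|y|^2$. Hence $|x|^2\le(s+\Lambda)|y|^2\le(s+\Lambda)\,x^\top Hx$. □

**Proof of Theorem 1.** Put $t=2g/\omega$. By (s2) and Lemma 1(a), with probability at least $1-\epsilon$,

$$\operatorname{tr}(\Sigma_\gamma H_\gamma)\le4/\alpha^2\quad\text{and}\quad\lambda_{\min}(\Sigma_\gamma H_\gamma)\ge t .$$

By Proposition 1(a), $\omega\operatorname{tr}(cD_\gamma H_\gamma)\le1$ except with probability $11\epsilon/\delta$. By Proposition 1(b), $\lambda_{\min}(D_\gamma H_\gamma)\ge t/L$ except with probability $2\epsilon$. Lemma 1(b) then gives the first assertion.

For the last assertion, draw $\gamma'$ from the hierarchical law and delete each of its elements independently with probability $\epsilon$, obtaining $\gamma''$. Apply Lemma 2 to $\Sigma_{\gamma'}$ and $H_{\gamma'}$, with $s=0$ and $\eta=\epsilon$. For $L=8\epsilon^{-1}\log(p/\epsilon)$, it shows that $\lambda_{\min}(D_{\gamma''}H_{\gamma''})\ge t/L$ except with probability $2\epsilon$.

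The law of $\gamma''$ is the hierarchical law with $\tau$ uniform on $(0,(1-\epsilon)(1-\delta))$. It is within total variation distance $\epsilon$ of the law of $\gamma$. So the same bound holds for $\gamma$ except with probability $3\epsilon$. Since $11\epsilon/\delta+3\epsilon\le13\epsilon/\delta$, we conclude as before. □

**Proof of Theorem 2.** The average of $\operatorname{tr}(\Sigma_\gamma H_\gamma)$ over all $2^p$ models equals $\frac14\operatorname{tr}(\Sigma H)+\frac14\operatorname{tr}(DH)$. By (s4) and Lemma 1(a), it follows that $\operatorname{tr}(DH)\le16/\alpha^2$. Thus $\omega\operatorname{tr}(cD_\gamma H_\gamma)\le1$ in every model. Also $\lambda_{\min}(\Sigma H)\ge2g/\omega$. Now apply Lemma 2 and Lemma 1(b). □

## Appendix D. Proof of Theorem 3

Take $k$ blocks of size $b=\lfloor\log k/(2\log(1/\tau_0))\rfloor$, so that $p=kb$ and $b$ is of order $\log p$. Let $H$ be block diagonal, with every block equal to $(I+\mathbf 1\mathbf 1^\top)^{-1}$. Then $H\preceq I$, $H_{jj}\ge1/2$ and $(H^{-1})_{jj}=2$.

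Put $\Sigma=H^{-1}/(2p)$. In every model, $\operatorname{tr}(\Sigma_\gamma H_\gamma)\le\operatorname{tr}\Sigma=1$. Since $(H^{-1})_\gamma\succeq H_\gamma^{-1}$, we also have $\lambda_{\min}(\Sigma_\gamma H_\gamma)\ge1/(2p)$. Lemma 1(b) proves the first assertion.

Now fix $\Delta$, and let $d$ be a median of the traces of its $k$ blocks. Call a block *light* if its trace is at most $d$, and *heavy* if its trace is at least $d$. There are at least $k/2$ blocks of each kind. Consider two events:

1. Some light block is contained in $\gamma$.
2. At least $\tau_0k/8$ heavy blocks satisfy $\sum_{j\in\text{block}}\gamma_j\Delta_{jj}\ge\tau_0d/2$.

Both events are increasing in $\gamma$. By sequential coupling, it is enough to bound their probabilities for independent Bernoulli$(\tau_0)$ indicators. The first fails with probability at most $(1-\tau_0^b)^{k/2}\le e^{-\sqrt k/2}$.

For the second, the included fraction of the trace of a block lies in $[0,1]$ and has mean $\tau_0$. It is therefore at least $\tau_0/2$ with probability at least $\tau_0/2$. By Chernoff's bound, the second event fails with probability at most $e^{-\tau_0k/32}$.

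On the first event, take $y$ in (2) to be the indicator of an included light block. This gives $\lambda_{\min}(\Delta_\gamma H_\gamma)\le d/b^2$. On the second event, for $k\ge16/\tau_0$,

$$\det(I+\Delta_\gamma H_\gamma/4)^{1/2}\ge(1+\tau_0d/16)^{\tau_0k/16}\ge\tau_0^2kd/256 .$$

Lemma 1(a) now yields $\mathrm{gap}_\gamma(\Delta)\le128/(\tau_0^2\,p\,b)$. □

The law of $\gamma$ can be an actual posterior in this example. Take $\sigma^2=1$, $\sigma_\beta^2=b+1$, $X^\top X=H-I/\sigma_\beta^2$, a zero response, and prior inclusion odds $\sigma_\beta$. The model posterior is proportional to $\det(H_\gamma)^{-1/2}$, and its conditional inclusion odds lie in $[1,\sqrt2]$. It satisfies the hypothesis of Theorem 3 with $\tau_0=1/2$, and it satisfies (s3) with $s=0$ and $\eta=0.4$.

## Appendix E. Proof of Theorem 4

**Upper bound.** Let $\lambda_+=\max_\gamma\lambda_{\max}(\Sigma_\gamma H_\gamma)$. With $a_j$ and $b_j$ as in Appendix B,

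$$\Big\|\sum_{j\in\gamma}a_jb_j^\top\Big\|^2=\lambda_{\max}(\Sigma_\gamma H_\gamma)\le\lambda_+ .$$

Separating the positive and negative terms gives

$$\sum_j|a_j^\top u|\,|b_j^\top v|\le2\sqrt{\lambda_+}\,|u|\,|v|\qquad\text{for all }u,v .$$

Let $Y_1$ and $Y_2$ be positive semidefinite with trace one. Averaging over independent $u\sim N(0,Y_1)$ and $v\sim N(0,Y_2)$, we obtain

$$\sum_j(a_j^\top Y_1a_j)^{1/2}(b_j^\top Y_2b_j)^{1/2}\le\pi\sqrt{\lambda_+}.$$

For a positive diagonal $\Delta$, consider

$$\sum_j\big(\Delta_{jj}\,a_j^\top Y_1a_j+\Delta_{jj}^{-1}\,b_j^\top Y_2b_j\big).$$

This is convex in $\Delta$, and linear in $(Y_1,Y_2)$, which ranges over a compact convex set. For fixed $(Y_1,Y_2)$, its infimum over $\Delta$ is at most $2\pi\sqrt{\lambda_+}$. By the minimax theorem,

$$\inf_\Delta\big\{\lambda_{\max}(\Delta H)+\lambda_{\max}(\Delta^{-1}\Sigma)\big\}\le2\pi\sqrt{\lambda_+}.$$

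The infimum is attained, because the expression in braces is at least $\Delta_{jj}H_{jj}+\Sigma_{jj}/\Delta_{jj}$ for each $j$. At a minimizer, the product of the two terms is at most $\pi^2\lambda_+$.

Rescale $\Delta$ so that the second term equals one. Then $\Sigma\preceq\Delta$ and $\lambda_{\max}(\Delta H)\le\pi^2\lambda_+$. By (2) and interlacing, $\kappa(\Delta)\le\pi^2\kappa(\Sigma)$.

**Optimality.** Fix $\epsilon>0$. For a uniform point $s$ on the unit sphere of $\mathbb R^k$, we have $E|s^\top u|=(1+o(1))\sqrt{2/(\pi k)}\,|u|$ as $k\to\infty$. For large $k$, the uniform law of large numbers therefore provides a finite multiset $\mathcal S$ of unit vectors with

$$\frac1{|\mathcal S|}\sum_{s\in\mathcal S}|s^\top u|\le\sqrt{\frac{2(1+\epsilon)}{\pi k}}\,|u|\qquad\text{for all }u .$$

Averaging over signed permutations of the coordinates preserves this bound. We may thus assume that $\mathcal S$ has mean zero and second moment matrix $I/k$.

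Index $p=|\mathcal S|^2$ covariates by pairs $(s,s')$. Let $F$ and $G$ be the $p\times k$ matrices with rows $\sqrt{k/p}\,s^\top$ and $\sqrt{k/p}\,s'^\top$, respectively. Then $F^\top F=G^\top G=I$ and $F^\top G=0$, and

$$\sum_j|(Fu)_j|\,|(Gv)_j|\le\frac{2(1+\epsilon)}\pi\,|u|\,|v| .$$

With $P_\gamma=\operatorname{diag}(\gamma)$, it follows that

$$\|F^\top P_\gamma G\|=\tfrac12\|F^\top(2P_\gamma-I)G\|\le(1+\epsilon)/\pi .$$

For large $M$, put

$$H=M^2FF^\top+M^{-2}GG^\top+(I-FF^\top-GG^\top).$$

Then $H^{1/2}P_\gamma H^{-1/2}=M^2F(F^\top P_\gamma G)G^\top+O(M)$, uniformly in $\gamma$. Also $\lambda_{\min}((H^{-1})_\gamma H_\gamma)\ge1$. Hence, as $M\to\infty$,

$$\kappa(H^{-1})\le\big((1+\epsilon)^2\pi^{-2}+o(1)\big)M^4 .$$

Conversely, let $\Delta$ be diagonal with $\mu_-\Delta^{-1}\preceq H\preceq\mu_+\Delta^{-1}$. The matrices $FF^\top$ and $GG^\top$ have the same diagonal, so

$$\frac{kM^2}{\mu_+}\le\operatorname{tr}(\Delta^{-1}FF^\top)=\operatorname{tr}(\Delta^{-1}GG^\top)\le\frac{kM^{-2}}{\mu_-}.$$

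Thus $\kappa(\Delta)\ge M^4$ for every diagonal $\Delta$. Letting $M\to\infty$ and then $\epsilon\to0$ shows that $\pi^2$ cannot be reduced. □
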